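# Two Generations of Memory Can Drive Self-Consuming Models MAD

Claude

*Autonomous unpublished manuscript*

## Abstract

In a fresh data loop, each generative model is trained on a fraction $p$ of new real data and on equal shares of synthetic data from the last $K$ models. Gaussian experiments suggest that, without sampling bias, the loop forgets its initial error and benefits from larger $K$. We ask when a weaker guarantee holds in every model class containing the real distribution: that small initial errors, with bounded likelihood ratios, stay small.

We answer this for infinite data, countable sample spaces, and exact minimization of any $f$-divergence with $f$ real analytic and $f''>0$. For $K=1$, every such objective gives the guarantee. *For $K\ge2$ and $p<1/2$, only the weighted Jensen–Shannon divergences and the two Kullback–Leibler divergences do.* For every other objective we construct a class in which an arbitrarily small error grows exponentially and approaches a total variation distance of nearly one. We also find the exact fresh data fraction that restores the guarantee. It is $2/3$ for the least-squares GAN divergence and $3/4$ for Hellinger, while no fraction below one suffices for Pearson's $\chi^2$.

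Wasserstein training has threshold $1/2$. Below it, we give a fixed class in which a loop with $n$ samples per generation starts with error $O(n^{-1/2})$ and, with probability bounded away from zero, collapses within $O(\log n)$ generations.

## 1 Introduction

### 1.1 Training sets remember more than one generation

Alemohammad et al. [1] coined the term Model Autophagy Disorder (MAD) for the progressive degradation of generative models trained on the output of their predecessors. Their remedy is the *fresh data loop*, in which every generation also receives new real data. Three of their observations are especially encouraging:

- The loop forgets its initial model [1, §5.2].
- For Gaussian models, unbiased synthetic data appear always to increase the effective sample size. The authors leave open whether other models behave in the same way [1, §5.3].
- In a Gaussian loop with real fraction $1/11$, drawing synthetic data from several earlier generations works better than drawing them from the last one [1, Appendix G].

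The third setting is a natural model of a scraped training set, since old synthetic data remain online after a new model appears. We show that this memory sharply limits how far the three observations can be generalized. The limit depends on the training objective.

### 1.2 Contributions

Our learners minimize their objective exactly, their model class contains the real distribution, and their sampling is unbiased. Except in Section 5, they have infinite data.

**A complete classification of analytic objectives.** For every $f$-divergence with $f$ real analytic and $f''>0$, every $K$, and every $p\in(0,1)$, we determine whether the loop is stable in all model classes on countable spaces, in the sense of Section 2.3. It is stable exactly when $K=1$, or the divergence is of Jensen–Shannon type, or $p$ reaches an explicit threshold $p_f\ge1/2$.

**Nearly total collapse despite fresh data.** In each remaining case, we construct a class with a trajectory that leaves the real distribution exponentially fast and gets strictly worse at every generation. When $p<1/2$, its total variation error can approach a value as close to one as desired. The same holds for Wasserstein and total variation training when $K\ge2$ and $p<1/2$.

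**Unbiased synthetic data can leave a bounded effective sample size.** For Wasserstein training with $K\ge2$ and $p<1/2$, sampling noise can start this trajectory. In one fixed class, a generation of order $\log n$ has the expected error of a model trained on $O(1)$ real samples, although it receives $pn$ fresh ones.

Section 2 defines the loop and reviews earlier work. Sections 3, 4 and 5 treat stable, unstable and finite-sample loops. Section 6 discusses limitations, and the appendices contain the remaining proofs.

## 2 Self-consuming generative models with memory

### 2.1 The fresh data loop

Let $P$ be the real distribution on a countable set, and let $\mathcal H$ be a class of distributions containing $P$. Fix $p\in(0,1)$ and $K\ge1$, and write
$$a=1-p,\qquad b=a/K .$$
Starting from $G^1,\dots,G^K\in\mathcal H$, generation $t>K$ is fitted to the *pool* $M^t$:
$$M^t=pP+b\sum_{k=1}^K G^{t-k},\qquad G^t\in\operatorname*{argmin}_{G\in\mathcal H}D(M^t,G). \tag{1}$$
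Our upper bounds hold for every sequence satisfying (1). Along our counterexample trajectories, the minimizer is unique.

### 2.2 Training objectives

A *regular divergence* has the form
$$D_f(M,G)=\sum_x\varphi(M(x),G(x)),\qquad \varphi(m,v)=m\,f(v/m),$$
where $f$ is real analytic on $(0,\infty)$, $f''>0$, and $f(1)=f'(1)=0$. We set $\varphi(0,0)=0$ and define the other boundary values by limits. Such divergences are the idealized objectives of $f$-GANs [2].

We say that $D_f$ is of *Jensen–Shannon type* if
$$1/f''(r)=r(c_0+c_1r)\quad\text{for some }c_0,c_1\ge0\text{, not both zero}. \tag{2}$$
Up to a positive factor, these are $\mathrm{KL}(M\|G)$, $\mathrm{KL}(G\|M)$, and the weighted Jensen–Shannon divergences [3, 4]
$$\mathrm{JS}_\beta(M,G)=\beta\,\mathrm{KL}(M\|R)+(1-\beta)\,\mathrm{KL}(G\|R),\qquad R=\beta M+(1-\beta)G,$$
with $0<\beta<1$. Indeed, $1/f''$ is proportional to $r^2$, to $r$, and to $r(\beta+(1-\beta)r)$ in the three cases. The family includes maximum likelihood and the original minimax GAN objective.

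We also consider total variation, $\mathrm{TV}$, and the Wasserstein distance on the integers. For distributions with finite means and distribution functions $F_M,F_G$, the latter is $W_1(M,G)=\sum_{x\in\mathbb Z}|F_M(x)-F_G(x)|$.

### 2.3 Stability and MADness

**Definition.** An objective $D$ is *stable at $(p,K)$* if for every $\Lambda\ge1$ there is a constant $C=C(D,p,K,\Lambda)$ with the following property. For every $P$, every $\mathcal H\ni P$, and every sequence (1) whose initial models satisfy $P/\Lambda\le G^k\le\Lambda P$ and $\mathrm{TV}(G^k,P)\le\varepsilon$,
$$\sup_t\mathrm{TV}(G^t,P)\le C\sqrt\varepsilon .$$

Our counterexamples violate much more than this particular rate.

**Definition.** A *MAD orbit* is a sequence $(H_u)_{u\in\mathbb Z}$ in a class $\mathcal H\ni P$ such that:

1. The ratios $H_u/P$ are bounded away from zero and infinity, uniformly in $u$.
2. $H_u$ is the unique minimizer in (1) when the preceding models are $H_{u-1},\dots,H_{u-K}$.
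3. $\mathrm{TV}(H_u,P)$ is strictly increasing, and equals $c\rho^u$ for $u\le0$, where $c>0$ and $\rho>1$.

Its *height* is $\lim_{u\to\infty}\mathrm{TV}(H_u,P)$.

A MAD orbit is a MAD generative process in the sense of [1]. For every $\varepsilon>0$ it supplies initial models with error at most $\varepsilon$ whose descendants reach half the height within $O(\log(1/\varepsilon))$ generations. A height near one means that some set has nearly all the real mass and eventually almost none of the model's mass. Both quality and diversity are then lost.

### 2.4 Related work

Bertrand et al. [5] prove local stability of likelihood retraining with memory one, under regularity assumptions and with enough real data. He, Xu and Cheng [6] compute limiting errors and optimal weights for several estimators in the fresh data loop with memory one. Hardt [7] characterizes when initialization is forgotten under cross-entropy training that fits the pool exactly.

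Retaining older data is usually studied as a protection against collapse [8, 9, 10]. In particular, Wang, Niu and Li [10] prove convergence under accumulation in convex metrics, including $W_1$, for learners that are accurate on a convex class of distributions. Our classes contain $P$ but need not contain the pool.

The closest negative result is due to Barzilai and Shamir [9]. They construct non-smooth families in which maximum likelihood is consistent on real data but collapses as finite synthetic samples accumulate, with no fresh data. Our collapse occurs with infinite data, a constant fresh fraction and bounded likelihood ratios. It also comes with a matching converse. We know of no earlier classification of training objectives by the stability of their loops.

Several of our tools are classical. The Jensen–Shannon argument uses alternating minimization [11], and resembles the energy arguments for threshold automata with memory [12]. The potential in Appendix A is of the kind supplied by cyclical monotonicity [13]. Appendix B borrows from the theory of swimming at low Reynolds number [14] the idea that a slow closed cycle can produce a net displacement, given by a line integral.

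## 3 The stable loops: Short memory, Jensen–Shannon training or enough fresh data keeps errors small

Consider the condition
$$\varphi(p+ar,\,1)\le\varphi(p+ar,\,r)\qquad\text{for all }r>0. \tag{3}$$
It says, point by point, that the real distribution fits a pool at least as well as the pool's synthetic part does. There is a number $p_f\in[1/2,1]$ such that (3) holds exactly when $p\ge p_f$ (Appendix E).

**Theorem 1.** *A regular divergence is stable at $(p,K)$ if (a) $K=1$, or (b) it is of Jensen–Shannon type, or (c) $p\ge p_f$. In case (b), for any initial models in $\mathcal H$ and all $t>K$,*
$$\mathrm{TV}(G^t,P)^2\le\frac12\Big(K+\frac ap\Big)\max_{k\le K}\mathrm{KL}(G^k\|P). \tag{4}$$
*If $D$ is $\mathrm{TV}$ or $W_1$, and either $K=1$ or $p\ge1/2$, then $D(G^t,P)\le\max_{k\le K}D(G^k,P)$ for all $t$.*

The proof is in Appendix A. Case (b) holds because Jensen–Shannon training implicitly chooses a center for the pool and returns the model closest to that center. Replacing the oldest model by the new one therefore cannot increase the pool's average divergence from the center.

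## 4 The unstable loops: Every other case can go MAD

The three conditions of Theorem 1 are the only ones that guarantee stability.

**Theorem 2.** *Let $K\ge2$. Suppose that either $D$ is a regular divergence that is not of Jensen–Shannon type and $p<p_f$, or $D$ is $\mathrm{TV}$ or $W_1$ and $p<1/2$. Then there are $P$ and $\mathcal H\ni P$ with a MAD orbit. If $p<1/2$, the height can be made arbitrarily close to one.*

The two theorems give the following ranges of stability for every $K\ge2$. In the Wasserstein row, error is measured in the training metric.

| Objective $D(M,G)$ | Small errors stay small in every class |
|---|---|
| $\mathrm{KL}$ in either direction, $\mathrm{JS}_\beta$ | for every $p\in(0,1)$ |
| $W_1$, $\mathrm{TV}$ | exactly when $p\ge1/2$ |
| Neyman, $\sum(M-G)^2/M$ | exactly when $p\ge1/2$ |
| Least-squares GAN [15], $\sum(M-G)^2/(M+G)$ | exactly when $p\ge2/3$ |
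| Hellinger, $\sum(\sqrt M-\sqrt G)^2$ | exactly when $p\ge3/4$ |
| Pearson, $\sum(M-G)^2/G$ | for no $p<1$ |

### 4.1 Warm up: A ratchet for total variation

The pool consists of real data and past models, so one might expect an old model to fit it better than a new one. We need an artifact for which the opposite holds.

A *pulse* is a sequence $(Q_j)_{j\in\mathbb Z}$ of strictly positive distributions on a finite set, equal to a fixed $\Pi$ for all but finitely many $j$. Define
$$N_j=p\Pi+b\sum_{k=1}^KQ_{j-k},\qquad \mathrm{cost}(\ell)=\sum_jD(N_j,Q_{j-\ell}),\qquad \Delta(\ell)=\mathrm{cost}(\ell)-\mathrm{cost}(0).$$
Think of $j$ as the age of an artifact, with all ages present in different parts of the sample space. Then $\Delta(\ell)$ is the penalty for returning the model from $\ell$ generations earlier.

The pulse is a *ratchet* if $\Delta(\ell)>0$ for every integer $\ell\ne0$. Since $\Delta$ is constant for large $|\ell|$, a ratchet has a positive *margin* $\min_{\ell\ne0}\Delta(\ell)$.

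**Proposition 3.** *For $K\ge2$ and every $p\in(0,1)$, total variation has a ratchet on two points.*

*Proof.* Let $\xi_j=0$ for $j<0$, $\xi_0=1$, and $\xi_j=b\sum_{k=1}^K\xi_{j-k}$ for $j\ge1$. Then $0\le\xi_j\le1$ and $\sum_j\xi_j\le1/p$. Take $Q_j=\mathrm{Bernoulli}(\frac14+\frac12\xi_j)$ and $\Pi=\mathrm{Bernoulli}(\frac14)$. We have $N_j=Q_j$ except at $j=0$, where $N_0=\Pi$. The identity $|z|=-z+2z_+$ gives
$$\mathrm{cost}(\ell)=\frac12+\sum_{j\ge1}(\xi_j-\xi_{j-\ell})_+ .$$
The sum vanishes at $\ell=0$. For $\ell\ge2$, its first term is $b$. For $\ell=1$, its second term is $\xi_2-\xi_1=b^2$, because $K\ge2$. For $\ell<0$, telescoping bounds it below by $\xi_1=b$.

Now set to zero a tail of $\xi$ whose sum is less than $b^2/4$. Each cost changes by less than $b^2/4$, so the resulting pulse is a ratchet. ∎

### 4.2 Every regular divergence outside the Jensen–Shannon family has a ratchet

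**Proposition 4.** *For $K\ge2$ and every $p\in(0,1)$, every regular divergence that is not of Jensen–Shannon type has a ratchet.*

Appendix B proves this by interleaving two slowly varying artifacts. As their strengths move around a closed curve, two line integrals determine the penalty $\Delta$. The integrals can be chosen independently unless $f$ satisfies (2).

### 4.3 A ratchet spreads a self-sustaining error across the sample space

A *trap* is a pair $(A,B)$ of strictly positive distributions on a finite set such that
$$D(pA+aB,\,B)<D(pA+aB,\,A).$$
If the real distribution is $A$ and all recent models are $B$, the learner prefers $B$ to $A$. A trap alone does not threaten an accurate model, but a ratchet can carry the loop into it.

**Proposition 5.** *Let $D$ be a regular divergence or $\mathrm{TV}$. If $D$ has a ratchet and a trap $(A,B)$ at $(p,K)$, then for every $\gamma\in(0,1)$ it has a MAD orbit of height $(1-\gamma)\mathrm{TV}(A,B)$.*

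We divide the sample space into blocks, some of them arbitrarily rare. The ratchet makes each generation move one more block from $A$ to $B$, and the trap keeps the earlier blocks there. Appendix C proves the proposition and deduces Theorem 2.

## 5 The finite-sample loop: Sampling noise can start the collapse

We now start the loop from real data, as in [1]. The first model receives $n$ independent real samples. Generation $t\ge2$ receives $pn$ fresh real samples and $an$ independent samples from the uniform mixture of the last $\min(K,t-1)$ models. Every generation minimizes $W_1$ to its empirical distribution over $\mathcal H$, with any measurable tie-breaking rule.

**Theorem 6.** *Fix $K\ge2$, a rational $p\in(0,1/2)$, and $\eta>0$. There are a distribution $P$ on $\mathbb Z$, a $W_1$-compact class $\mathcal H\ni P$, and constants $c,C>0$, all independent of $n$, such that the following hold for all large $n$ with $pn$ an integer.*

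1. *Trained on any number $m\ge1$ of real samples, the learner has expected $W_1$ error at most $C/\sqrt m$.*
2. *With memory one, $\mathbb E\,W_1(G^t,P)\le Ct/\sqrt n$ for all $t$.*
3. *With memory $K$, there is $T=\Theta(\log n)$ such that, with probability at least $c$,*
$$W_1(G^t,P)=\mathrm{TV}(G^t,P)>1-\eta\qquad\text{for all }t\in[3T/2,\,2T].$$

The proof is in Appendix D.

Following [1], define the effective sample size of a generation as the least number of real samples with which the same learner attains at most the same expected error. By parts 1 and 3, the effective sample size at generation $2T$ stays bounded as $n\to\infty$ (take $\eta<1$). With memory one, the expected error at that generation is only $O(\log n/\sqrt n)$.

## 6 Discussion

Outside Gaussian models, neither unbiased sampling nor a constant supply of fresh data is a general guarantee against MADness. Once the pool contains two generations and is mostly synthetic, the Jensen–Shannon family contains the only regular divergences that are stable regardless of the model class.

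These are worst-case statements. Our classes are non-convex and built for the purpose, and we do not claim that a particular neural architecture contains a MAD orbit. The growth rate $\rho-1$ and the probability $c$ may be very small. The examples show that a stability theorem for an objective outside the Jensen–Shannon family, with $K\ge2$ and $p$ below its threshold, must assume more than realizability and bounded likelihood ratios.

Theorem 1 assumes infinite data and bounds the error without asserting convergence to $P$. Theorem 6 concerns generations of order $\log n$. It does not determine the limit $t\to\infty$ at fixed $n$, at which [1] evaluates effective sample size. That limit, and the classification for unequal weights on earlier generations, are left open.

## Appendix A: Proof of Theorem 1

**A potential.** Define
$$g(q)=\int_1^q f'\Big(\frac{s}{p+as}\Big)\,ds .$$
Then $g''>0$ and $g(1)=g'(1)=0$. For $r,q>0$, put
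$$\Gamma(r,q)=\varphi(p+ar,q)-\varphi(p+ar,r)-g(q)+g(r).$$
Since $\partial_v\varphi(m,v)=f'(v/m)$,
$$\Gamma(r,q)=\int_r^q\!\!\int_r^s\frac{as}{(p+aw)^2}\,f''\Big(\frac s{p+aw}\Big)\,dw\,ds=(q-r)^2\chi(r,q), \tag{5}$$
where $\chi$ is continuous and strictly positive.

Let $V(G)=D_g(P,G)$. For distributions $\bar G$ and $G$, and $M=pP+a\bar G$, the inequality $\Gamma\ge0$ gives
$$D(M,G)+V(\bar G)\ge D(M,\bar G)+V(G). \tag{6}$$
To see this, apply it with $r=\bar G(x)/P(x)$ and $q=G(x)/P(x)$, multiply by $P(x)$, and sum over $x$. At a point where some mass vanishes, add $\epsilon$ to each of $P(x),\bar G(x),G(x)$ and let $\epsilon\downarrow0$. All four terms are nonnegative, so the inequality passes to the limit in $[0,\infty]$. Taking $G=M$ in (6) shows that $D(M,\bar G)\le V(\bar G)$.

**Cases (a) and (c).** Let $\bar G$ be the average of the last $K$ models, and suppose inductively that $V(\bar G)<\infty$. In both cases,
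$$D(M^t,G^t)\le D(M^t,\bar G)<\infty .$$
In case (a) this holds because $\bar G\in\mathcal H$. In case (c), summing (3) in the same way as above gives $D(M^t,P)\le D(M^t,\bar G)$, and $P\in\mathcal H$.

Now (6) and convexity give $V(G^t)\le V(\bar G)\le\max_{1\le k\le K}V(G^{t-k})$. The initial models satisfy $V\le C_\Lambda\varepsilon$, since $g$ is Lipschitz on $[1/\Lambda,\Lambda]$. Finally, $g(r)\ge c(1-r)^2$ on $[0,1]$ for some $c>0$, so Jensen's inequality gives $V(G)\ge c\,\mathrm{TV}(G,P)^2$.

**Case (b).** For $t>K$ and any distribution $R$, let
$$\mathcal E_t(R)=p\,\mathrm{KL}(P\|R)+b\sum_{k=1}^K\mathrm{KL}(G^{t-k}\|R)=I_t+\mathrm{KL}(M^t\|R).$$
Here $I_t=\mathcal E_t(M^t)\le\log(K+1)$ is the mutual information between a sample from the pool and its source. By definition,
$$\mathrm{KL}(G^t\|R)\le\mathrm{KL}(G^{t-K}\|R)\quad\Longrightarrow\quad\mathcal E_{t+1}(R)\le\mathcal E_t(R). \tag{7}$$
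We claim that $I_t\le\mathcal E_{K+1}(P)$ for all $t>K$.

- For $\mathrm{KL}(M\|G)$, the model $G^t$ minimizes $\mathcal E_t$ over $\mathcal H$. By (7) with $R=G^t$, this minimum is nonincreasing in $t$. It is at least $I_t$ and starts at most at $\mathcal E_{K+1}(P)$.
- For $\mathrm{KL}(G\|M)$, (7) applies with $R=M^t$. Hence $I_{t+1}\le\mathcal E_{t+1}(M^t)\le I_t$, and $I_{K+1}\le\mathcal E_{K+1}(P)$.
- For $\mathrm{JS}_\beta$, the mixture in its definition is the minimizing choice of $R$. Thus $G^t$ and $R^t=\beta M^t+(1-\beta)G^t$ jointly minimize $\beta\mathcal E_t(R)+(1-\beta)\mathrm{KL}(G\|R)$ over $G\in\mathcal H$ and all $R$. Call this finite minimum $E_t$. Comparison with the pair $(G^{t-K},R^t)$ shows that (7) applies with $R=R^t$. So $E_{t+1}\le E_t$, and $\beta I_t\le E_t\le E_{K+1}\le\beta\mathcal E_{K+1}(P)$.

The Pinsker and Cauchy–Schwarz inequalities give
$$I_{t+1}\ge2p\,\mathrm{TV}(P,M^{t+1})^2+2b\,\mathrm{TV}(G^t,M^{t+1})^2\ge\frac{2pb}{p+b}\mathrm{TV}(G^t,P)^2 .$$
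Since $\mathcal E_{K+1}(P)\le a\max_{k\le K}\mathrm{KL}(G^k\|P)$, we obtain (4). Bounded likelihood ratios give $\mathrm{KL}(G^k\|P)\le C_\Lambda\varepsilon$, and stability follows.

**The metrics $\mathrm{TV}$ and $W_1$.** Both are norms of the difference of their arguments. If $K=1$, then
$$D(G^t,P)\le D(G^{t-1},M^t)+D(M^t,P)=(p+a)D(G^{t-1},P).$$
If $p\ge1/2$, comparison with $P\in\mathcal H$ gives
$$D(G^t,P)\le2D(M^t,P)\le2a\max_{1\le k\le K}D(G^{t-k},P),$$
and $2a\le1$. ∎

## Appendix B: Proof of Proposition 4

We first work with *profiles*, which are positive sequences $(v_j)_{j\in\mathbb Z}$ equal to $1$ for all but finitely many $j$. Put
$$\bar v_j=\frac1K\sum_{k=1}^Kv_{j-k},\qquad m_j=p+a\bar v_j,\qquad\Delta_v(\ell)=\sum_j\big[\varphi(m_j,v_{j-\ell})-\varphi(m_j,v_j)\big].$$
The profiles below depend on a small step $h>0$. Write $\ell_h=\min(|\ell|,1/h)$. Constants $c,C>0$ do not depend on $h$ or $\ell$.

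### B.1 A smooth profile penalizes large shifts

**Lemma 7.** *Let $z:\mathbb R\to(0,\infty)$ be smooth, nonconstant, and equal to $1$ outside $(0,1)$. Let $v_j=z(hj)$. There is $\kappa>0$ such that, for each fixed $\ell$,*
$$\Delta_v(\ell)/h\longrightarrow\kappa\big(\ell^2-(K+1)\ell\big)\qquad(h\to0).$$
*Moreover, $\Delta_v(\ell)\ge h(c\ell_h^2-C)$ for all $\ell$ and all small $h$.*

*Proof.* The finite sum $\sum_jg(v_{j-\ell})$ does not depend on $\ell$. Hence $\Delta_v(\ell)=W(\ell)-W(0)$, where $W(\ell)=\sum_j\Gamma(\bar v_j,v_{j-\ell})$. For fixed $\ell$,
$$v_{j-\ell}-\bar v_j=h\Big(\frac{K+1}2-\ell\Big)z'(hj)+O(h^2),$$
and only $O(1/h)$ of these differences are nonzero. By (5),
$$W(\ell)/h\longrightarrow\kappa\Big(\ell-\frac{K+1}2\Big)^2,\qquad\kappa=\int\chi(z,z)\,(z')^2>0 .$$
This proves the limit.

For the uniform bound, let $\ell\ne0$ and $\nu=\lceil1/(h|\ell|)\rceil\le2/(h\ell_h)$. The sequence $v-1$ and its shift by $\nu\ell$ have disjoint supports. The triangle inequality gives
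$$\sqrt2\,\|v-1\|_2\le\nu\,\|v_{\cdot-\ell}-v\|_2 .$$
Since $\|v-1\|_2^2\ge c/h$, we get $\|v_{\cdot-\ell}-v\|_2^2\ge ch\ell_h^2$. Also $\|v-\bar v\|_2^2\le Ch$. The function $\chi$ is bounded above and away from zero on the compact range in use. Therefore $W(\ell)\ge ch\ell_h^2-Ch$ and $W(0)\le Ch$. ∎

The term $-\kappa(K+1)\ell$ favors older models. We cancel it with a second kind of profile.

### B.2 An interleaved profile produces two line integrals

Let
$$\Psi(r)=rf'(r)-f(r),\qquad\text{so that}\qquad\partial_m\varphi(m,v)=-\Psi(v/m),\quad\Psi'(r)=rf''(r).$$
A *cycle* is a smooth map $(x,y):\mathbb R\to(0,\infty)^2$ equal to $(1,1)$ outside $(0,1)$. For a cycle, set $\mu=p+b(x+(K-1)y)$ and $w=x-y$, and define
$$\Theta_1=-\frac1K\oint\big[\Psi(x/\mu)+(K-1)\Psi(y/\mu)\big]\,d\mu,\qquad
\Theta_2=\frac bK\oint\big[\Psi(x/\mu)-\Psi(y/\mu)\big]\,dw .$$
Let $k(i)\in\{1,\dots,K\}$ be the representative of $i$ modulo $K$.

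**Lemma 8.** *Given a cycle, let $v_i=x(hi)$ if $K$ divides $i$, and $v_i=y(hi)$ otherwise. Then $|\Delta_v(\ell)|\le C\ell_h$ for all $\ell$ and all small $h$. For each fixed $\ell$,*
$$\Delta_v(\ell)\longrightarrow\ell\,\Theta_1+(k(\ell)-K)\,\Theta_2\qquad(h\to0).$$

*Proof.* Reindexing gives
$$\Delta_v(\ell)=\sum_i\big[\varphi(m_{i+\ell},v_i)-\varphi(m_i,v_i)\big].$$
The increments $m_{i+1}-m_i=b(v_i-v_{i-K})$ are $O(h)$, and $m_i=1$ outside an interval of length $O(1/h)$. So $\sum_i|m_{i+\ell}-m_i|$ is at most $C|\ell|$, and also at most $C/h$. Since $\varphi$ is Lipschitz on the range in use, the uniform bound follows.

The only multiple of $K$ among $i-1,\dots,i-K$ is $i-k(i)$. Taylor expansion therefore gives
$$m_i=\mu(hi)-hb\Big[\frac{K(K+1)}2\,y'(hi)+k(i)\,w'(hi)\Big]+O(h^2).$$
For fixed $\ell$, it follows that
$$\Delta_v(\ell)=-h\sum_i\Psi\Big(\frac{v_i}{\mu(hi)}\Big)\Big[\ell\mu'(hi)-b\big(k(i+\ell)-k(i)\big)w'(hi)\Big]+O(h).$$
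Each residue class modulo $K$ contributes a Riemann sum with spacing $Kh$. The terms containing $\mu'$ converge to $\ell\Theta_1$. The coefficient $k(i+\ell)-k(i)$ equals $k(\ell)-K$ on the zero class, and its values on the other classes sum to $K-k(\ell)$. So the terms containing $w'$ converge to $(k(\ell)-K)\Theta_2$. ∎

### B.3 The integrals are independent outside the Jensen–Shannon family

**Lemma 9.** *If $K\ge2$ and $f$ does not satisfy (2), then the vectors $(\Theta_1,\Theta_2)$ of all cycles span $\mathbb R^2$.*

*Proof.* Write $r=x/\mu$ and $\tilde r=y/\mu$. If the vectors do not span, there is $(\alpha_1,\alpha_2)\ne0$ such that the form
$$\alpha_1\big[\Psi(r)+(K-1)\Psi(\tilde r)\big]\,d\mu+\alpha_2\big[\Psi(r)-\Psi(\tilde r)\big]\,dw$$
integrates to zero on every cycle. Any smooth closed curve in the quadrant becomes a cycle, with the same integral, if we join it to $(1,1)$ by a path traversed both ways and reparametrize. Hence the form is closed.

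In the coordinates $(\mu,w)$,
$$x=\frac{\mu-p}a+\frac{K-1}Kw,\qquad y=\frac{\mu-p}a-\frac wK .$$
Thus $\partial_wr=\frac{K-1}{K\mu}$, $\partial_w\tilde r=-\frac1{K\mu}$, $\partial_\mu r=\frac{1/a-r}\mu$ and $\partial_\mu\tilde r=\frac{1/a-\tilde r}\mu$. Closedness reads
$$\alpha_1\frac{K-1}K\big[\Psi'(r)-\Psi'(\tilde r)\big]=\alpha_2\Big[\Big(\frac1a-r\Big)\Psi'(r)-\Big(\frac1a-\tilde r\Big)\Psi'(\tilde r)\Big].$$
Put $\alpha_0=\alpha_1(K-1)/K-\alpha_2/a$. Since $K\ge2$, we have $(\alpha_0,\alpha_2)\ne0$. The last display says that the function $s\mapsto(\alpha_0+\alpha_2s)\,sf''(s)$ takes the same value at $r$ and at $\tilde r$.

Every pair $(r,\tilde r)$ near $(1,1)$ occurs: take $\mu=p/\big(1-b(r+(K-1)\tilde r)\big)$, $x=\mu r$ and $y=\mu\tilde r$. So this function is constant near $1$, and by analyticity it is constant on $(0,\infty)$. The constant is nonzero because $f''>0$. Thus $1/f''(s)=s(c_0+c_1s)$, and positivity forces $c_0,c_1\ge0$. This is (2), a contradiction. ∎

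### B.4 Assembling the ratchet

Reversing a cycle negates both integrals. By Lemma 9, there are therefore two cycles and weights $\omega_1,\omega_2\ge0$ whose weighted integrals sum to $(\kappa(K+1),0)$. Let $v^1,v^2$ be their profiles, let $v^0$ be the profile of Lemma 7, and put
$$\Delta^*=\Delta_{v^0}+h\omega_1\Delta_{v^1}+h\omega_2\Delta_{v^2}.$$
Lemmas 7 and 8 give
$$\Delta^*(\ell)/h\to\kappa\ell^2\ \text{ for fixed }\ell,\qquad\Delta^*(\ell)/h\ge c\ell_h^2-C\ell_h-C\ \text{ for all }\ell .$$
Choose $L_0$ so that the last expression is positive whenever $\ell_h\ge L_0$. Then fix $h<1/L_0$ small enough that $\Delta^*(\ell)>0$ for $0<|\ell|<L_0$. Now $\Delta^*(\ell)>0$ for every $\ell\ne0$. Since $\Delta^*$ is constant for large $|\ell|$, its infimum over $\ell\ne0$ is positive.

Finally, replace each profile $v$ by the two-point distributions $(\theta v_j,\,1-\theta v_j)$. By homogeneity, the first point contributes $\theta\Delta_v(\ell)$ to the penalty. The second contributes a bounded number of terms of size $O(\theta^2)$, uniformly in $\ell$. Place the three pulses on disjoint sets with masses proportional to $1,h\omega_1,h\omega_2$, omitting any of mass zero. The resulting penalty is a positive multiple of $\theta\Delta^*(\ell)+O(\theta^2)$. For small $\theta$, this pulse is a ratchet. ∎

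## Appendix C: Proofs of Proposition 5 and Theorem 2

We write $\oplus$ for a sum of measures on disjoint sets. The objective $D$ is additive over such sums and homogeneous of degree one.

### C.1 The margin can be made arbitrarily large

Take a ratchet with margin $\sigma$, shifted so that $Q_j=N_j=\Pi$ outside $[0,L)$. Let $\mathrm{cost}(\infty)$ denote its cost for $|\ell|\ge L$. On the same finite set, form a new pulse by repeating it at the times $\tau_i=2L\cdot2^i$, for $i=1,\dots,\nu$.

Under a shift by $\ell$, the $i$th interval of the pool meets the $i'$th interval of the model only if $|\tau_i-\tau_{i'}-\ell|<L$. The differences $\tau_i-\tau_{i'}$ with $i\ne i'$ are distinct nonzero multiples of $2L$.

If $|\ell|<L$, only pairs with $i=i'$ meet, and the new cost is $\nu\,\mathrm{cost}(\ell)$. If $|\ell|\ge L$, at most one pair meets, and the new cost is at least $(\nu-1)\,\mathrm{cost}(\infty)$. The new margin is therefore at least $\nu\sigma-\mathrm{cost}(\infty)$.

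### C.2 The history of one block

Let $S_j=A$ for $j<0$ and $S_j=B$ for $j\ge0$. Its pool $\bar S_j=pA+b\sum_{k=1}^KS_{j-k}$ equals $A$ for $j\le0$ and $pA+aB$ for $j\ge K$. By the trap inequality, $D(\bar S_j,S_{j-\ell})-D(\bar S_j,S_j)$ is nonnegative unless $0\le j<K$. Its sum over $j$ is thus at least $-C_0$, for some $C_0\ge0$ independent of $\ell$.

Choose a ratchet with margin greater than $C_0/\gamma$ and with $Q_j=\Pi$ for $j<0$. Define
$$U_j=\gamma Q_j\oplus(1-\gamma)S_j,\qquad\bar U_j=pU_{-\infty}+b\sum_{k=1}^KU_{j-k},$$
where $U_{\pm\infty}$ are the eventual values of $U_j$. Choose $L\ge1$ so that both sequences are constant on $j<0$ and on $j\ge L$. For $\ell\in\mathbb Z\cup\{\pm\infty\}$, put
$$e_j(\ell)=D(\bar U_j,U_{j-\ell})-D(\bar U_j,U_j),\qquad J(\ell)=\{j:U_{j-\ell}\ne U_j\}.$$
There are constants $C_1\ge c_1>0$ such that:

1. $\sum_je_j(\ell)>0$ for every finite $\ell\ne0$.
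2. $|e_j(\ell)|\le C_1$, and $e_j(\ell)=0$ for $j\notin J(\ell)$.
3. $e_j(\ell)\ge c_1$ for $j\in J(\ell)\setminus[0,L)$.
4. $J(\ell)$ contains the integers in $[0,\ell)$ if $\ell>0$, and those in $[\ell,0)$ if $\ell<0$.

Property 1 follows from the choice of margin, and property 4 from $A\ne B$. Property 2 holds because the sequences take finitely many values. For property 3, note that $\bar U_j=U_j$ when $j<0$. When $j\ge L$, the ratchet part of $U_j$ fits its pool exactly, and on the other part $B$ fits strictly better than $A$. In both cases, each of the finitely many other values of $U$ fits strictly worse.

### C.3 The orbit

Let $\delta_s=\delta_0\rho^{-|s|}$ for $s\in\mathbb Z$, normalized to sum to one. We choose $\rho>1$ below. On countably many disjoint copies of the block, define
$$H_u=\bigoplus_{s\in\mathbb Z}\delta_sU_{u-s},\qquad\mathcal H=\{H_u:u\in\mathbb Z\cup\{\pm\infty\}\},\qquad P=H_{-\infty}.$$
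The likelihood ratios are bounded above and away from zero, since the $U_j$ take finitely many strictly positive values.

For finite $u$, the pool formed from $H_{u-1},\dots,H_{u-K}$ is $M_u=\bigoplus_s\delta_s\bar U_{u-s}$. We claim that, for $\rho$ close enough to $1$, there is $c_2>0$ such that
$$D(M_u,H_{u-\ell})-D(M_u,H_u)=\sum_j\delta_{u-j}e_j(\ell)\ \ge\ c_2\max_{j\in J(\ell)\cup\{0\}}\delta_{u-j} \tag{8}$$
for all finite $u$ and all $\ell\ne0$, including $\ell=\pm\infty$.

Set $L_1=L+\lceil8C_1L/c_1\rceil$ and require $\rho^{L_1}\le2$. Suppose first that $|\ell|\ge L_1$. By property 4,
$$\Sigma:=\sum_{j\in J(\ell)\setminus[0,L)}\delta_{u-j}\ \ge\ \frac{L_1-L}2\,\delta_u\ \ge\ \frac{4C_1L}{c_1}\,\delta_u .$$
The terms with $j\in[0,L)$ contribute at least $-2C_1L\delta_u\ge-c_1\Sigma/2$ to the sum in (8). By property 3, the whole sum is at least $c_1\Sigma/2$. Since $\Sigma\ge2\delta_u$, the maximum in (8) is at most $\Sigma$. This proves (8) for these shifts.

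Now suppose that $0<|\ell|<L_1$. Only finitely many pairs $(j,\ell)$ with $j\in J(\ell)$ arise. For each, $\delta_{u-j}/\delta_u\to1$ as $\rho\downarrow1$, uniformly in $u$. Property 1 then gives (8) for $\rho$ close enough to $1$. In particular, $H_u$ is the unique minimizer.

It remains to compute the error. With $\tau=(1-\gamma)\mathrm{TV}(A,B)>0$,
$$\mathrm{TV}(H_u,P)=\tau\sum_{s\le u}\delta_s+\gamma\sum_{j=0}^{L-1}\delta_{u-j}\,\mathrm{TV}(Q_j,\Pi).$$
This is proportional to $\rho^u$ for $u\le0$, and it tends to $\tau$ as $u\to\infty$. Its increment from $u$ to $u+1$ is at least $\delta_{u+1}\big(\tau-L\rho^L(\rho-1)\big)$, which is positive for $\rho$ close enough to $1$. This proves Proposition 5. ∎

### C.4 Proof of Theorem 2

Propositions 3 and 4 supply the ratchets, so we need only find traps.

If $p<p_f$, choose $r$ violating (3), and take $A=(\theta,1-\theta)$ and $B=(\theta r,1-\theta r)$. Then
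$$D(pA+aB,A)-D(pA+aB,B)=\theta\big[\varphi(p+ar,1)-\varphi(p+ar,r)\big]+O(\theta^2),$$
which is positive for small $\theta$.

If $p<1/2$, take $A=(1-\zeta,\zeta)$ and $B=(\zeta,1-\zeta)$ with $0<\zeta<1/2$. The pool $pA+aB=(m_1,m_2)$ has $m_1<m_2$. For a regular divergence, $\partial_m\partial_v\varphi=-(v/m^2)f''(v/m)<0$. Integrating over $[m_1,m_2]\times[\zeta,1-\zeta]$ gives
$$\varphi(m_1,\zeta)+\varphi(m_2,1-\zeta)<\varphi(m_1,1-\zeta)+\varphi(m_2,\zeta),$$
which is the trap inequality. For $\mathrm{TV}$, the two sides of the trap inequality are $p(1-2\zeta)$ and $a(1-2\zeta)$. In both cases the height $(1-\gamma)(1-2\zeta)$ can be made arbitrarily close to one.

For $W_1$, use the total variation construction, in which the ratchet and the trap each have two points. In block $s$, place the ratchet on $\{4s,4s+1\}$ and the trap on $\{4s+2,4s+3\}$. All models and pools have geometric tails and agree on the total mass of each such pair. Their distribution functions therefore agree at odd integers, so $W_1=\mathrm{TV}$ between any two of them. Hence the orbit and (8) carry over to $W_1$. ∎

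## Appendix D: Proof of Theorem 6

Use the Wasserstein class of Appendix C.4, with height greater than $1-\eta$. It is compact because $H_u\to H_{\pm\infty}$ as $u\to\pm\infty$.

**Sampling error.** Condition on the past. Let $M$ be the current pool and $\hat M$ the empirical distribution of the training set. Define
$$E_s=\sum_{x=4s}^{4s+3}|F_{\hat M}(x)-F_M(x)| .$$
The samples are independent, and $F_{\hat M}(x)$ has mean $F_M(x)$. By concavity of $q(1-q)$, its variance is at most $F_M(x)(1-F_M(x))/n$. Every pool gives mass $\delta_s$ to block $s$, so this variance is at most $C\delta_s/n$ on that block. Consequently,
$$\mathbb EE_s\le C\sqrt{\delta_s/n},\qquad\mathbb E\,W_1(\hat M,M)\le C/\sqrt n. \tag{9}$$

**Parts 1 and 2.** On real data alone, the learner's error is at most $2W_1(\hat M,P)$, so (9) gives part 1. With memory one, empirical optimality gives
$$W_1(G^t,M)\le W_1(G^{t-1},M)+2W_1(\hat M,M).$$
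As in Appendix A, this implies $W_1(G^t,P)\le W_1(G^{t-1},P)+2W_1(\hat M,M)$. Summing over generations gives part 2.

**Following the orbit.** Suppose the last $K$ models are $H_{u-1},\dots,H_{u-K}$, and put
$$Z_u=\sum_s\frac{E_s}{\max(\delta_s,\delta_u)} .$$
By (9) and summation of geometric series,
$$\mathbb EZ_u\le\frac C{\sqrt n}\Big(\sum_{|s|\ge|u|}\frac{\sqrt{\delta_s}}{\delta_u}+\sum_{|s|<|u|}\frac1{\sqrt{\delta_s}}\Big)\le\frac{C'}{\sqrt{n\delta_u}} .$$
The distribution functions of $H_u$ and $H_{u-\ell}$ agree on block $s$ unless $u-s\in J(\ell)$. So replacing $M_u$ by $\hat M$ changes the left side of (8) by at most
$$2\sum_{j\in J(\ell)}E_{u-j}\le2Z_u\max_{j\in J(\ell)\cup\{0\}}\delta_{u-j}.$$
If $Z_u<c_2/2$, then $H_u$ is the unique empirical minimizer. By Markov's inequality, the learner fails to select $H_u$ with probability at most $C_2/\sqrt{n\delta_u}$.

Let $T$ be the largest nonnegative integer with $n\delta_T\ge\Lambda_0$, where the constant $\Lambda_0$ is large enough that
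$$\sum_{|u|\le T}\frac{C_2}{\sqrt{n\delta_u}}\le\frac{2C_2}{\sqrt{\Lambda_0}\,(1-\rho^{-1/2})}\le\frac12. \tag{10}$$
Then $T=\log_\rho n+O(1)$ and $n\delta_T<\rho\Lambda_0$. We will bound from below the probability that
$$G^t=H_{t-T}\qquad\text{for all }1\le t\le2T. \tag{11}$$

**Entering the orbit.** Fix $t\le K$ and condition on (11) holding at all earlier generations. The training set has law $P^{\otimes pn}\otimes R^{\otimes an}$, where $R=P$ if $t=1$ and $R$ is the average of the earlier models otherwise. Compare it with the law in which $R$ is replaced by
$$R'=\frac1K\sum_{k=1}^KH_{t-T-k}.$$
Under the second law, the learner selects $H_{t-T}$ with probability at least $1/2$, by (10).

Both $R$ and $R'$ equal $P$ on all blocks $s>K-T$, and their ratio is bounded. Hence
$$\chi^2(R'\|R)=\sum_x\frac{(R'(x)-R(x))^2}{R(x)}\le C\sum_{s\le K-T}\delta_s\le\frac{C_3}n .$$
Write $\Pr$ and $\Pr'$ for the actual and comparison laws. For any event $\Omega$, Cauchy–Schwarz gives
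$${\Pr}'(\Omega)^2\le\big(1+\chi^2(R'\|R)\big)^{an}\Pr(\Omega)\le e^{C_3}\Pr(\Omega).$$
So the actual learner selects $H_{t-T}$ with probability at least $e^{-C_3}/4$.

The first $K$ generations therefore satisfy (11) with probability at least $(e^{-C_3}/4)^K$. Given this, (10) shows that all the remaining ones do with probability at least $1/2$. For $t\ge3T/2$ we have $t-T\ge T/2\to\infty$, so the error of $H_{t-T}$ exceeds $1-\eta$ for all large $n$. ∎

## Appendix E: The fresh data thresholds

Write $m=p+(1-p)r$. Since $\Psi$ is increasing,
$$\frac{\partial}{\partial p}\big[\varphi(m,r)-\varphi(m,1)\big]=(1-r)\big[\Psi(1/m)-\Psi(r/m)\big]\ge0 .$$
The set of $p\in(0,1)$ satisfying (3) is thus upward closed, and it is closed in $(0,1)$ by continuity. Expanding (3) to second order at $r=1$ shows that it requires $a^2\le p^2$. So the set is $[p_f,1)$ for some $p_f\in[1/2,1]$.

- **Neyman.** Condition (3) is $a^2\le p^2$, so $p_f=1/2$.
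- **Least squares.** Condition (3) is $a^2(m+r)\le p^2(m+1)$ for all $r>0$. Comparing intercepts and slopes in $r$ gives $a^2\le p(1+p)$ and $a(1+a)\le p^2$. The second inequality is equivalent to $p\ge2/3$ and implies the first.
- **Hellinger.** Condition (3) is $4m\le(1+\sqrt r)^2$ for $r>1$, together with the reverse inequality for $r<1$. Both hold at $p=3/4$, where $4m=3+r$. For $p<3/4$, the first fails for large $r$.
- **Pearson.** Condition (3) is $a^2r\le p^2$ for all $r\ne1$. This fails for every $p<1$, so $p_f=1$.

For these four divergences, $1/f''$ is proportional to $1$, $(1+r)^3$, $r^{3/2}$ and $r^3$, respectively. None satisfies (2), so Theorem 2 applies below each threshold.

## References

[1] S. Alemohammad, J. Casco-Rodriguez, L. Luzi, A. I. Humayun, H. Babaei, D. LeJeune, A. Siahkoohi and R. G. Baraniuk. Self-consuming generative models go MAD. arXiv:2307.01850, 2023.

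[2] S. Nowozin, B. Cseke and R. Tomioka. f-GAN: Training generative neural samplers using variational divergence minimization. NeurIPS, 2016.

[3] J. Lin. Divergence measures based on the Shannon entropy. *IEEE Transactions on Information Theory* 37, 1991.

[4] F. Huszár. How (not) to train your generative model: Scheduled sampling, likelihood, adversary? arXiv:1511.05101, 2015.

[5] Q. Bertrand, A. J. Bose, A. Duplessis, M. Jiralerspong and G. Gidel. On the stability of iterative retraining of generative models on their own data. ICLR, 2024. arXiv:2310.00429.

[6] H. He, S. Xu and G. Cheng. Recursive learning without collapse: A weighting-based stabilization framework. arXiv:2502.18049, 2025.

[7] M. Hardt. Retraining seeks stable signals. arXiv:2607.15623, 2026.

[8] M. Gerstgrasser et al. Is model collapse inevitable? Breaking the curse of recursion by accumulating real and synthetic data. arXiv:2404.01413, 2024.

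[9] D. Barzilai and O. Shamir. When models don't collapse: On the consistency of iterative MLE. NeurIPS, 2025. arXiv:2505.19046.

[10] K. Wang, H. Niu and D. Li. Can generative artificial intelligence survive data contamination? Theoretical guarantees under contaminated recursive training. arXiv:2602.16065, 2026.

[11] I. Csiszár and G. Tusnády. Information geometry and alternating minimization procedures. *Statistics & Decisions*, Supplement 1, 1984.

[12] E. Goles and S. Martínez. *Neural and Automata Networks: Dynamical Behavior and Applications*. Kluwer, 1990.

[13] R. T. Rockafellar. Characterization of the subdifferentials of convex functions. *Pacific Journal of Mathematics* 17, 1966.

[14] A. Shapere and F. Wilczek. Self-propulsion at low Reynolds number. *Physical Review Letters* 58, 1987.

[15] X. Mao, Q. Li, H. Xie, R. Y. K. Lau, Z. Wang and S. P. Smolley. Least squares generative adversarial networks. ICCV, 2017.
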